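# A Short Proof of the Trichotomy Theorem for Zonal Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang (2026) proved a three-part theorem on the correlation of two variables averaged over zones. (A) Zonings drawn with knowledge of the data can produce every correlation, and connected polygonal zonings come arbitrarily close to each. (B) Homogeneous zones keep the zonal correlation within an explicit distance of the fine-scale one. (C) For stationary fields, a non-zero zonal correlation is independent of the zoning design exactly under the intrinsic correlation model. We prove the whole theorem, replacing its three long arguments by short ones. Rotating arcs around a circle replaces the theorems of Lyapunov and Dvoretzky–Wald–Wolfowitz. Stretching one small square in each cell of a grid replaces a nine-step construction of connected zones. Averaging over thin cylinders gives the criterion in (C) in all dimensions at once. As a by-product, one connected shape suffices to detect a failure of the criterion in dimension at least two.

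**Keywords:** modifiable areal unit problem; ecological correlation; change of support; intermediate value theorem; intrinsic correlation model

## 1 Introduction

### 1.1 The problem

When two spatial variables are reported as averages over zones, their correlation depends on the zones. It changes when zones are merged (Gehlke & Biehl 1934) and when boundaries are moved (Openshaw & Taylor 1979), and it can be far from the correlation between individuals (Robinson 1950). The Main Theorem of Huang (2026) determines the extent of this dependence in three regimes. Our aim is a simpler proof of that theorem.

### 1.2 What is known and what is missing

Huang's proof is the only one we know. Most of its length goes into three questions.

**How is a correlation attained exactly?** Huang prescribes the means of both variables in every zone. To realize them, the paper derives Lyapunov's convexity theorem from the Banach–Alaoglu and Krein–Milman theorems, and then extends it to partitions.

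**How are the zones made connected?** They are laid out as lanes of varying width along a serpentine path. This takes six types of cells and nine steps.

**Why does invariance force proportional spectra?** Huang proves a separation lemma for spectral measures, with one argument on the line and another in higher dimensions.

### 1.3 Approach

Each question has a more direct answer.

- **Rotation.** Only signs need to be prescribed. Start with one zone whose two centered means have equal signs and another where they have opposite signs. Keeping the first fixed and rotating the others moves the correlation continuously to $+1$. Keeping the second fixed moves it to $-1$.
- **Stretching.** Bands between piecewise linear graphs are connected, and a chosen band can be made to pass through a chosen point of each grid cell. A homeomorphism then expands a neighborhood of that point over almost the whole cell.
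- **Thin cylinders.** Averages over thin cylinders tend to averages over segments, from which two differentiations recover the covariance function.

### 1.4 Main results

The terms are defined in Section 3, and the real coherence $\operatorname{coh}$ in Section 6.1. We write $\rho$ for the fine-scale correlation, $\rho_B$ for the correlation under a zoning, and $\rho(\pi)$ for that under a design $\pi$.

**Main Theorem (trichotomy; Huang 2026).**

**(A) Data-dependent zonings.** Let $\mu$ be atomless, and let no non-trivial linear combination of $X,Y\in L^2(\mu)$ be almost surely constant. Fix positive weights $p_1,\dots,p_k$ with sum $1$. Over zonings with these weights, the range of $\rho_B$ is $[-1,1]$ if $k\ge3$ and $\{-1,1\}$ if $k=2$. If $\mu$ has a density on a square, zonings by connected polygons approximate the weights and any of these values arbitrarily well (Theorems 4.3 and 4.5).

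**(B) Compact zonings.** For arbitrary $\mu$, within-zone variance shares $a,b<1$ and $s=\sqrt{(1-a)(1-b)}$,
$$|\rho_B-\rho|\le\mathcal B:=\frac{|\rho|(1-s)+\sqrt{ab}}{s}.$$
Equality is possible whenever $\mathcal B\le1-|\rho|$. For Lipschitz fields and zones of diameter at most $\delta$, put $\tau_X=\delta L_X/(2\sigma_X)$, likewise $\tau_Y$, and $\tau=\max(\tau_X,\tau_Y)$. Then
$$|\rho_B-\rho|\le\tau_X\tau_Y+\tfrac{|\rho|}{2}(\tau_X^2+\tau_Y^2)+O(\tau^4),$$
with leading term proportional to $\delta^2$. For a stationary field and a kernel scaled by $T\to0$, the design-level within-zone share has order $T^2$ if the field is mean-square differentiable and the kernel has finite second moments. It has order $T^\alpha$ if $C(0)-C(h)\sim c|h|^\alpha$ with $0<\alpha<2$ and the kernel has bounded support (Theorem 5.1, Corollary 5.2, Proposition 5.3).

**(C) Data-independent designs.** For jointly weakly stationary fields on $\mathbb R^q$:

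1. $\rho(\pi)$ is the product of a number in $[0,1]$ and a weighted average of $\operatorname{coh}$. It therefore lies between $\min(0,\operatorname{ess\,inf}\operatorname{coh})$ and $\max(0,\operatorname{ess\,sup}\operatorname{coh})$ (Theorem 6.1).
2. All designs of connected shapes give the value $\rho_0\ne0$ if and only if $F_{YY}=\lambda F_{XX}$ and $\operatorname{Re}F_{XY}=\rho_0\sqrt\lambda\,F_{XX}$ for some $\lambda>0$ (the *intrinsic correlation model*). They all give $0$ if and only if $\operatorname{Re}F_{XY}=0$ (Theorem 6.2).
3. If $\rho\ne0$ and the model fails, then $\rho(\pi)\ne\rho$ for a design of at most two connected shapes (Corollary 6.3).
4. No finite list of design correlations certifies the model (Proposition 6.4).
5. If the spectral densities are bounded and continuous at $0$, with $f_{XX}(0)f_{YY}(0)>0$, then the correlation for any square-integrable kernel scaled by $T\to\infty$ tends to $\operatorname{coh}(0)$ (Theorem 6.5).

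**Completeness.** We assume no result of Huang (2026) and no convexity theorem for vector measures. The textbook facts we use are listed in Section 3.1.

### 1.5 Organization

Section 2 credits earlier work and Section 3 fixes the setting. Sections 4, 5 and 6 prove (A), (B) and (C). Section 7 compares the two proofs.

## 2 Related work

### 2.1 Vector measures and fair division

Huang's proof of (A) rests on Lyapunov (1940), proved after Lindenstrauss (1966), and on Dvoretzky, Wald & Wolfowitz (1951). Other proofs of Lyapunov's theorem, some of them elementary, were given by Halmos (1948), Artstein (1990) and Ross (2005). We need less than that theorem, because only one function has to be balanced exactly. Sliding an arc around a circle until one integral takes its average value is a classical device of fair division (Austin 1982; Stromquist & Woodall 1985). Here the motion serves a second purpose: it sweeps out all intermediate correlations.

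### 2.2 Connected partitions

Planar regions are commonly connected by thin corridors, as in the work of Akitaya et al. (2023) on redistricting. Advani & Asudeh (2026, Appendix A) divide finite colored point sets by Jordan curves. Our use of a homeomorphism that fixes the grid lines and redistributes area inside each cell is in the spirit of Oxtoby & Ulam (1941).

### 2.3 Change of support

The covariance formula for block averages is standard (Journel & Huijbregts 1978). So are the invariance of correlation under the intrinsic model (Wackernagel 2003) and the recovery of a covariance function from the variances of segment averages (Vanmarcke 1983).

### 2.4 Position of this paper

The theorem is Huang's. Our contribution is the route through Lemmas 4.2 and 4.4 and the thin cylinders of Theorem 6.2. From Huang we keep the perturbation of constant proportions in Lemma 4.1, the comparison of coefficients in Theorem 6.2, and the dimension count and random phases in Proposition 6.4. The dumbbell in Corollary 6.3 is an unequal version of Huang's. Section 5 and Theorems 6.1 and 6.5 were already short, and we give Huang's arguments in condensed form.

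## 3 Setting and preliminaries

### 3.1 Support measures and zonings

Let $(\Omega,\mathcal F,\mu)$ be a probability space, and let $Z=(X,Y)$ be square-integrable with standard deviations $\sigma_X,\sigma_Y>0$ and correlation $\rho$. Subtracting constants, we assume throughout that $\mathbb EZ=0$.

A **zoning** is a measurable partition $A_1,\dots,A_k$, up to null sets, with weights $p_j=\mu(A_j)>0$. Its zone means are $(\bar x_j,\bar y_j)=p_j^{-1}\int_{A_j}Z\,d\mu$. Its **zonal correlation** is
$$\rho_B=\frac{\sum_jp_j\bar x_j\bar y_j}{\sqrt{\sum_jp_j\bar x_j^2\;\sum_jp_j\bar y_j^2}},\tag{3.1}$$
provided the denominator is positive. Since $Z$ is integrable, the weights and zone means depend continuously on the zones in the distance $\mu(A\triangle A')$. Hence $\rho_B$ is defined and continuous near any zoning at which it is defined.

Let $\tilde X$ equal $\bar x_j$ on $A_j$. The **within-zone variance share** of $X$ is $a=\mathbb E(X-\tilde X)^2/\sigma_X^2$. Define $\tilde Y$ and $b$ in the same way.

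**Standard results used without proof** (Folland 1999; Stein 1999):

- (S1) Fubini's theorem, dominated convergence, the Radon–Nikodym theorem, density of simple functions in $L^1$, and inner regularity of Lebesgue measure.
- (S2) Plancherel's theorem, and the fact that a finite signed measure is determined by its Fourier transform.
- (S3) Bochner's theorem: a continuous real stationary covariance function on $\mathbb R^q$ is the Fourier transform of a finite, positive, even measure.

Atomlessness enters only through the following classical fact.

**Lemma 3.1 (uniform coordinate; after Sierpiński 1922).** If $\mu$ is atomless and $\mu(E)>0$, some measurable $U:E\to[0,\mu(E))$ carries $\mu|_E$ to Lebesgue measure. In particular, $E$ can be cut in any prescribed proportions.

*Proof.* Splitting repeatedly and keeping the lighter part shows that a set of positive measure has subsets of arbitrarily small positive measure. Choose disjoint subsets of $E$ in succession, keeping their total measure at most $\mu(E)/2$, and giving each at least half the supremum of the measures allowed at that step. Their measures tend to $0$, so the suprema do too. If their union had measure below $\mu(E)/2$, a fixed small set of positive measure outside it would have been allowed at every step, which is impossible. So $E$ can be halved. Repeated halving defines the binary digits of $U/\mu(E)$. On the null set where all digits are $1$, put $U=0$. ∎

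### 3.2 Stationary fields and designs

In Sections 5.3 and 6, $X$ and $Y$ are real, jointly measurable, centered, jointly weakly stationary fields on $\mathbb R^q$. They have positive variances and continuous covariances $C_{UV}(h)=\mathbb E[U(x+h)V(x)]$, and $\rho$ is the correlation of $X(0)$ and $Y(0)$. Let $R(h)$ be the symmetric matrix with entries
$$R_{11}(h)=C_{XX}(h),\qquad R_{22}(h)=C_{YY}(h),\qquad R_{12}(h)=\tfrac12\big(C_{XY}(h)+C_{XY}(-h)\big).$$
It is bounded, continuous and even. For $u\in\mathbb R^2$, the field $u_1X+u_2Y$ has covariance function $u^\top Ru$. Applying (S3) to $X$, $Y$ and $X+Y$ gives
$$R(h)=\int e^{ih\cdot\omega}F(d\omega),\qquad F=\begin{pmatrix}F_{XX}&\Gamma\\ \Gamma&F_{YY}\end{pmatrix}.$$
The signed measure $\Gamma$ is the real part of the cross-spectral measure $F_{XY}$. By (S2) and (S3), $u^\top Fu$ is a positive measure for every $u$.

A **kernel** is a probability density $K$ on $\mathbb R^q$, with Fourier transform $\hat K$ and rescalings $K_T(x)=T^{-q}K(x/T)$. A **connected** (or **convex**) **shape** is the uniform density on a non-empty bounded open set that is connected (or convex). Let $S,S'$ be independent with density $K$. By Fubini's theorem and the symmetry of $S-S'$, the block means $\int KX$ and $\int KY$ have covariance matrix
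$$\Sigma(K)=\mathbb E\,R(S-S')=\int|\hat K|^2\,dF.\tag{3.2}$$
A **design** $\pi$ is a probability distribution on finitely many kernels. With $g_\pi=\sum_K\pi(K)|\hat K|^2$, put
$$\Sigma(\pi)=\sum_K\pi(K)\Sigma(K)=\int g_\pi\,dF,\qquad \rho(\pi)=\frac{\Sigma_{12}(\pi)}{\sqrt{\Sigma_{11}(\pi)\Sigma_{22}(\pi)}}.\tag{3.3}$$
Statements about $\rho(\pi)$ refer to designs for which the denominator is positive.

## 4 Data-dependent zonings: rotation and stretching

### 4.1 Assumption and a starting zoning

**Assumption (H).** The measure $\mu$ is atomless, and $u\cdot Z=0$ almost surely only for $u=0$. Positive weights $p=(p_1,\dots,p_k)$ with sum $1$ are fixed.

**Lemma 4.1 (starting zoning).** Assume (H), and let $v_1,\dots,v_k\in\mathbb R^2$ have sum $0$. There are $\varepsilon>0$ and a zoning with weights $p$ such that
$$\Big|\int_{A_j}Z\,d\mu-\varepsilon v_j\Big|<\varepsilon\qquad(j=1,\dots,k).$$
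In particular, $\bar x_j\bar y_j>0$ if $v_j=(1,1)$, and $\bar x_j\bar y_j<0$ if $v_j=(1,-1)$.

*Proof.* The linear map $h\mapsto\mathbb E[hZ]$ sends the simple functions of mean zero onto $\mathbb R^2$. Indeed, if $u$ is orthogonal to its range, then $h=\mathbf 1_A-\mu(A)$ gives $\int_Au\cdot Z\,d\mu=0$ for every $A$, so $u=0$. Choose such functions with $\mathbb E[h_jZ]=v_j$, taking $h_k=-\sum_{j<k}h_j$. Fix $\varepsilon>0$ so small that all $f_j=p_j+\varepsilon h_j$ are non-negative. They sum to $1$.

Next choose a simple $Z'$ with $\mathbb E|Z-Z'|<\varepsilon$. Divide $\Omega$ into finitely many sets on which $Z'$ and all $f_j$ are constant. Cut each set in the proportions $f_1,\dots,f_k$, and let $A_j$ collect the $j$-th pieces. Then $\mathbf 1_{A_j}-f_j$ has integral zero on each of these sets and absolute value at most $1$. Hence $\mu(A_j)=\mathbb Ef_j=p_j$ and
$$\Big|\int_{A_j}Z\,d\mu-\varepsilon v_j\Big|=\big|\mathbb E[(\mathbf 1_{A_j}-f_j)(Z-Z')]\big|<\varepsilon.\qquad∎$$

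### 4.2 Unconstrained zonings

**Lemma 4.2 (rotation).** Let $\mu$ be atomless, and let a zoning with weights $p$ have a zone $A_i$ with $\bar x_i\bar y_i\ne0$. Every number in the closed interval between its $\rho_B$ and $\operatorname{sign}(\bar x_i\bar y_i)$ is the correlation of a zoning with weights $p$.

*Proof.* Put $W=\bar x_iY-\bar y_iX$, and call a zone *balanced* if $W$ has integral zero over it. The zone $A_i$ is balanced.

Suppose some zones are unbalanced. Let $E$ be their union and $m=\mu(E)$. Since $\mathbb EW=0$, we have $\int_EW\,d\mu=0$. Apply Lemma 3.1 to each unbalanced zone and lay the intervals end to end around a circle. This gives a measure-preserving map $U:E\to\mathbb R/m\mathbb Z$ under which each unbalanced $A_j$ is the preimage of an arc $I_j$ of length $p_j$. Rotate these zones by setting
$$A_j(t)=U^{-1}(I_j+t),$$
and leave the balanced zones fixed. The weights do not change, and the motion is continuous because $\mu(A_j(t)\triangle A_j(t'))\le2|t-t'|$.

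Fix one moving zone. During a full turn, each point of $E$ lies in it for a total time $p_j$, so
$$\int_0^m\Big(\int_{A_j(t)}W\,d\mu\Big)dt=p_j\int_EW\,d\mu=0.$$
The inner integral is continuous in $t$, so it vanishes at some time. Stop there. The number of balanced zones has increased.

After fewer than $k$ such rotations, all zones are balanced. Then $\bar y_j=(\bar y_i/\bar x_i)\bar x_j$ for every $j$, so $\rho_B=\operatorname{sign}(\bar x_i\bar y_i)$. The zone $A_i$ never moves, so the denominator of (3.1) stays at least $p_i|\bar x_i\bar y_i|>0$. Thus $\rho_B$ is continuous throughout the motion, and the intermediate value theorem applies. ∎

**Theorem 4.3 (exact range).** Under (H), the range of $\rho_B$ over zonings with weights $p$ is $[-1,1]$ for $k\ge3$ and $\{-1,1\}$ for $k=2$.

*Proof.* For $k\ge3$, apply Lemma 4.1 with $v_1=(1,1)$, $v_2=(1,-1)$, $v_3=(-2,0)$ and all other $v_j=0$. Let $r$ be the resulting correlation. Lemma 4.2 gives all of $[r,1]$ with $i=1$, and all of $[-1,r]$ with $i=2$.

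For $k=2$, the relation $p_1(\bar x_1,\bar y_1)+p_2(\bar x_2,\bar y_2)=0$ gives $\rho_B=\operatorname{sign}(\bar x_1\bar y_1)$ whenever $\rho_B$ is defined. Lemma 4.1 with $v_1=-v_2=(1,\pm1)$ gives both signs. ∎

### 4.3 Connected zonings

Let $D=(0,1)^2$, and write $|A|$ for area.

**Lemma 4.4 (stretching).** Let $B_1,\dots,B_k$ be a measurable partition of $D$, and let $0<\eta<1$. There are disjoint open simple polygons $A_1,\dots,A_k\subseteq D$, covering $D$ up to finitely many segments, with $|A_j\triangle B_j|<2\eta$ for all $j$.

*Proof.* *Labels.* Choose compact sets $E_j\subseteq B_j$ of total area greater than $1-\eta$. Take a square grid so fine that no closed cell meets two of them. Give a cell $Q$ the label $j(Q)=j$ if it meets $E_j$, and any label if it meets none.

*Bands.* Choose a point $z_Q$ in the interior of each cell, all with different abscissae. At the abscissa of $z_Q$, choose heights $0=\varphi_0<\varphi_1<\dots<\varphi_k=1$ so that $z_Q$ lies strictly between $\varphi_{j(Q)-1}$ and $\varphi_{j(Q)}$. Interpolate each $\varphi_j$ linearly between consecutive abscissae, and extend it by constants to $[0,1]$. The strict order persists, so the bands
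$$P_j=\{(x,y)\in D:\ \varphi_{j-1}(x)<y<\varphi_j(x)\}$$
are disjoint open simple polygons that cover $D$ up to finitely many segments. Also $z_Q\in P_{j(Q)}$.

*Stretching.* In the interior of each cell $Q$, take two closed squares with sides parallel to the axes: a small one $Q^-\subseteq P_{j(Q)}$ around $z_Q$, and a large one $Q^+$ of area $(1-\eta)|Q|$. Joining the corners of either square to the corresponding corners of $Q$ divides $Q$ into that square and four trapezoids. Cut these five pieces along corresponding diagonals in the two pictures, and map each triangle of the first picture affinely onto its counterpart in the second. This is a homeomorphism of $Q$ that fixes $\partial Q$ pointwise and sends $Q^-$ onto $Q^+$.

Together these maps form a piecewise affine homeomorphism $H$ of the closed square. The sets $A_j=H(P_j)$ are therefore again disjoint open simple polygons covering $D$ up to finitely many segments, and $Q^+\subseteq A_{j(Q)}$. A point that lies in some $E_j$ and in some $Q^+$ belongs to $A_j\cap B_j$. The remaining points have area less than $2\eta$. ∎

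**Theorem 4.5 (connected zones).** Let $\mu$ have a density on $D$, and assume (H). Let $\rho^*\in[-1,1]$ if $k\ge3$, or $\rho^*=\pm1$ if $k=2$. There is a sequence of zonings by simple polygons whose weights tend to $p$ and whose correlations tend to $\rho^*$. For $k=2$ the correlations eventually equal $\rho^*$.

*Proof.* Take a zoning $(B_j)$ with weights $p$ and correlation $\rho^*$ from Theorem 4.3, and apply Lemma 4.4 with $\eta\to0$. Since $\mu$ has a density, $\mu(A_j\triangle B_j)\to0$. The weights and correlations converge by the continuity noted after (3.1). For $k=2$ the only possible correlations are $\pm1$. ∎

Atomlessness is automatic here, since $t\mapsto\mu(A\cap\{x<t\})$ is continuous for every $A$. This completes the proof of (A).

## 5 Compact zonings: the error bound and its rates

### 5.1 The bound and its sharpness

**Theorem 5.1 (error bound).** If $a,b<1$, then $|\rho_B-\rho|\le\mathcal B$. For all $a,b\in[0,1)$ and $\rho$ with $\mathcal B\le1-|\rho|$, there is an example with equality.

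*Proof.* Scale both variances to $1$. The residuals $X-\tilde X$ and $Y-\tilde Y$ are orthogonal to every function that is constant on zones. Hence $\mathbb E\tilde X^2=1-a$, $\mathbb E\tilde Y^2=1-b$, and we obtain Robinson's (1950) identity
$$\rho=s\rho_B+e,\qquad e=\mathbb E[(X-\tilde X)(Y-\tilde Y)].$$
So $s(\rho_B-\rho)=(1-s)\rho-e$, and $|e|\le\sqrt{ab}$ by the Cauchy–Schwarz inequality. This is the bound.

For equality we may assume $\rho\ge0$, by changing the sign of $Y$. Put $r=\rho+\mathcal B=(\rho+\sqrt{ab})/s\in[0,1]$. Divide $[0,1)$, with Lebesgue measure, into three equal zones. Let $e_1,e_2$ be orthonormal functions of mean zero that are constant on zones, and let $w=\pm1$ on the two halves of each zone. Then
$$X=\sqrt{1-a}\,e_1+\sqrt a\,w,\qquad Y=\sqrt{1-b}\,\big(re_1+\sqrt{1-r^2}\,e_2\big)-\sqrt b\,w$$
have unit variances, shares $a,b$, correlation $sr-\sqrt{ab}=\rho$, and $\rho_B=r$. ∎

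### 5.2 Lipschitz fields

**Corollary 5.2 (second-order rate).** Let $X,Y$ have Lipschitz constants $L_X,L_Y$, let all zones have diameter at most $\delta$, and suppose $\tau<1$. Then
$$|\rho_B-\rho|\le\frac{\kappa}{1-\tau^2},\qquad \kappa=\tau_X\tau_Y+\tfrac{|\rho|}2(\tau_X^2+\tau_Y^2).$$
For $\tau^2\le1/2$, this is at most $\kappa+4\tau^4$. Halving $\delta$ divides $\kappa$ by four.

*Proof.* On each zone, $X$ is within $L_X\delta/2$ of a constant. The mean minimizes the mean squared deviation, so $a\le\tau_X^2$, and likewise $b\le\tau_Y^2$. Thus $s\ge1-\tau^2$, and the inequality of arithmetic and geometric means gives
$$\frac1s-1\le\frac12\Big(\frac a{1-a}+\frac b{1-b}\Big)\le\frac{\tau_X^2+\tau_Y^2}{2(1-\tau^2)}.$$
Substitute these estimates into $\mathcal B=|\rho|(1/s-1)+\sqrt{ab}/s$. The second claim follows from $\kappa\le2\tau^2$. ∎

### 5.3 Stationary fields

Write $C=C_{XX}$. The design-level within-zone share of $X$ for the kernel $K_T$ is $a(T)=1-\Sigma_{11}(K_T)/C(0)$. Let $\Delta=S-S'$, with $S,S'$ independent of density $K$.

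**Proposition 5.3 (small zones).** As $T\to0$:

(i) If $X$ is mean-square differentiable, that is, $\int|\omega|^2dF_{XX}<\infty$, and $K$ has finite second moments, then
$$\frac{a(T)}{T^2}\to\frac1{2C(0)}\int\mathbb E(\Delta\cdot\omega)^2\,F_{XX}(d\omega)<\infty.$$

(ii) If $C(0)-C(h)\sim c|h|^\alpha$ as $h\to0$, with $c>0$ and $0<\alpha<2$, and $K$ has bounded support, then $a(T)/T^\alpha\to c\,\mathbb E|\Delta|^\alpha/C(0)>0$.

*Proof.* By (3.2),
$$C(0)\,a(T)=\mathbb E[C(0)-C(T\Delta)]=\int\mathbb E[1-\cos(T\Delta\cdot\omega)]\,F_{XX}(d\omega).$$
For (i), divide the last expression by $T^2$ and use dominated convergence, with $0\le1-\cos t\le t^2/2$. For (ii), $\Delta$ is bounded, so $T^{-\alpha}[C(0)-C(T\Delta)]\to c|\Delta|^\alpha$ uniformly. ∎

The exponential covariance $\sigma^2e^{-|h|/\ell}$ is the case $\alpha=1$, $c=\sigma^2/\ell$. This completes the proof of (B).

## 6 Data-independent zoning designs: thin cylinders

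### 6.1 The coherence bound

Let $\Lambda=F_{XX}+F_{YY}$. Positivity of $u^\top Fu$ for $u=(1,\pm1)$ gives $2|\Gamma|\le\Lambda$. So $F_{XX},F_{YY},\Gamma$ have densities $f_X,f_Y,\gamma$ with respect to $\Lambda$. Positivity for all rational $u$ gives $\gamma^2\le f_Xf_Y$ almost everywhere. The **real coherence** is $\operatorname{coh}=\gamma/\sqrt{f_Xf_Y}$, taken to be $0$ where $f_Xf_Y=0$. Essential bounds refer to $\Lambda$.

**Theorem 6.1 (coherence bound).** Statement (C1) holds, with weight measure $w=g_\pi\sqrt{f_Xf_Y}\,\Lambda$.

*Proof.* By (3.3), $\Sigma_{12}(\pi)=\int\operatorname{coh}\,dw$. If $w=0$, then $\rho(\pi)=0$ and the factor is taken to be $0$. Otherwise
$$\rho(\pi)=\frac{w(\mathbb R^q)}{\sqrt{\int g_\pi f_X\,d\Lambda\,\int g_\pi f_Y\,d\Lambda}}\cdot\frac{\int\operatorname{coh}\,dw}{w(\mathbb R^q)},$$
and the first factor lies in $[0,1]$ by the Cauchy–Schwarz inequality. ∎

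### 6.2 The criterion for invariance

**Theorem 6.2 (invariance).** For $\rho_0\in[-1,1]$, the following are equivalent.

(i) $\rho(\pi)=\rho_0$ for all designs of at most two convex shapes.

(ii) $\rho(\pi)=\rho_0$ for all designs.

(iii) Either $\rho_0=0$ and $\Gamma=0$, or $\rho_0\ne0$ and, for some $\lambda>0$, $F_{YY}=\lambda F_{XX}$ and $\Gamma=\rho_0\sqrt\lambda\,F_{XX}$.

Convex shapes are connected, so this contains (C2).

*Proof.* Formula (3.3) gives (iii)⇒(ii), and (ii)⇒(i) is trivial.

Assume (i), and scale both fields to variance $1$. Let $\mathcal C$ be the closed cone of positive semi-definite $2\times2$ matrices $M$ with $M_{12}=\rho_0\sqrt{M_{11}M_{22}}$. It contains $\Sigma(K)+t\Sigma(K')$ for all convex shapes $K,K'$ and all $t\ge0$. This includes the case of a zero diagonal entry, since the off-diagonal entry then vanishes too.

Let $K$ be a ball shrinking to a point. Let $K'$ be a cylinder whose axis runs from $0$ to $h\ne0$ and whose radius shrinks to $0$; for $q=1$, take the interval itself. By (3.2) and dominated convergence,
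$$\Sigma(K)\to R(0),\qquad \Sigma(K')\to N(h):=\int_0^1\!\!\int_0^1R\big((u-u')h\big)\,du\,du'.$$
Hence $R(0)+tN(h)\in\mathcal C$ for all $t\ge0$. The case $t=0$ gives $\rho=\rho_0$, so
$$\rho_0+tN_{12}=\rho_0\sqrt{(1+tN_{11})(1+tN_{22})}.\tag{6.1}$$
If $\rho_0=0$, this says $N_{12}=0$. Otherwise put $n=N_{12}/\rho_0$, square, and compare coefficients of $t$ and $t^2$. We get $N_{11}+N_{22}=2n$ and $N_{11}N_{22}=n^2$, so $N_{11}=N_{22}=N_{12}/\rho_0$.

These linear relations hold for every $h\ne0$. They pass from $N$ to $R$, because
$$T^2N(Th)=2\int_0^T(T-u)R(uh)\,du\qquad(T>0)$$
has second derivative $2R(Th)$. They then pass from $R$ to $F$ by (S2). Undoing the scaling gives (iii), with $\lambda=C_{YY}(0)/C_{XX}(0)$. ∎

**Corollary 6.3 (a deviating design).** Suppose $\rho\ne0$ and the intrinsic correlation model fails. Then $\rho(\pi)\ne\rho$ for a design of at most two convex shapes. If $q\ge2$, the same holds for a single connected shape.

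*Proof.* The first claim, which gives (C3), is Theorem 6.2 with $\rho_0=\rho$.

For the second, keep the notation of that proof and suppose that $\Sigma(K)\in\mathcal C$ for every connected shape. Take balls at $0$ and $h\ne0$ with volumes $(1-u)\varepsilon$ and $u\varepsilon$, where $0<u\le1/2$. Since $q\ge2$, they can be joined by an open tube of volume at most $\varepsilon^2$. As $\varepsilon\to0$, (3.2) gives
$$\Sigma(K)\to\big((1-u)^2+u^2\big)R(0)+2u(1-u)R(h).$$
So (6.1) holds for $0<t\le1$ with $R(h)$ in place of $N(h)$. The same comparison of coefficients yields the intrinsic model, a contradiction. ∎

**Proposition 6.4 (finitely many designs do not suffice).** Given designs $\pi_1,\dots,\pi_n$ and $|\rho_0|<1$, there are fields with $\rho=\rho(\pi_1)=\dots=\rho(\pi_n)=\rho_0$ for which $\Gamma$ is not a multiple of $F_{XX}$.

*Proof.* Let $G$ be any probability measure on $\mathbb R^q$ with a positive even density. The bounded even functions, taken modulo null sets, form an infinite-dimensional space. So some $v\ne0$ in this space satisfies the $n+1$ linear conditions
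$$\int v\,dG=0,\qquad\int g_{\pi_i}v\,dG=0\quad(i\le n).$$
Scale it so that $|v|\le1-|\rho_0|$, and put $\vartheta=\arccos(\rho_0+v)$. Let $\xi$ have law $G$, let $\Phi$ be independent of $\xi$ and uniform on $[0,2\pi)$, and define
$$X(x)=\sqrt2\cos(x\cdot\xi+\Phi),\qquad Y(x)=\sqrt2\cos\big(x\cdot\xi+\Phi+\vartheta(\xi)\big).$$
Averaging over $\Phi$ shows that the fields are centered and jointly weakly stationary, with
$$C_{XX}(h)=C_{YY}(h)=\mathbb E\cos(h\cdot\xi),\qquad C_{XY}(h)=\mathbb E\cos\big(h\cdot\xi-\vartheta(\xi)\big).$$
The even part of $C_{XY}$ is $\mathbb E[\cos(h\cdot\xi)\cos\vartheta(\xi)]$. Hence $F_{XX}=F_{YY}=G$ and $\Gamma=(\rho_0+v)G$. Each $\int g_{\pi_i}dG$ is positive, because $g_{\pi_i}$ is continuous and equals $1$ at $0$. So the conditions on $v$ give the stated correlations. Finally, $v$ is non-zero with mean zero, so $\Gamma$ is not a multiple of $G$. ∎

### 6.3 The macro limit

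**Theorem 6.5 (large zones).** Let $F$ have a bounded matrix density $f$ with respect to Lebesgue measure, continuous at $0$, with $f_{11}(0)f_{22}(0)>0$. For every kernel $K\in L^2$,
$$\lim_{T\to\infty}\rho(K_T)=\frac{f_{12}(0)}{\sqrt{f_{11}(0)f_{22}(0)}}=:\operatorname{coh}(0).$$

*Proof.* By Plancherel's theorem, $0<\int|\hat K|^2<\infty$. A change of variables in (3.2) and dominated convergence give
$$T^q\,\Sigma(K_T)=\int|\hat K(\omega)|^2f(\omega/T)\,d\omega\ \to\ f(0)\int|\hat K|^2.$$
The scalar factors cancel in the correlation. ∎

This completes the proof of (C), and of the Main Theorem.

## 7 Discussion

### 7.1 Main contributions

| Step | Huang (2026) | This paper |
|---|---|---|
| Exact correlations | Weak-* compactness, extreme points, Lyapunov's theorem and its extension to partitions (§§4.2–4.3, 6.1–6.2) | One approximation by a simple function and fewer than $k$ rotations (Lemmas 4.1, 4.2) |
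| Connected zones | Serpentine lanes, six cell types, matching across edges and a weak limit (§6.4) | Bands and one homeomorphism (Lemma 4.4) |
| Necessity in (C) | An anchor design and a spectral separation lemma with two cases (§8.4) | Thin cylinders in every dimension (Theorem 6.2) |

The shorter arguments give slightly more. The zones in (A) are simple polygons, and convex shapes suffice in (C). For $q\ge2$, Corollary 6.3 also settles the single-shape question left open after Huang's Corollary 8.12.

### 7.2 Limitations

Huang's paper has further results beyond the statement of its Main Theorem, among them exactly prescribed zone means and correlation matrices of more than two variables. These are not reproved here. Huang also proves the textbook theorems of Bochner and of Fourier uniqueness, which underlie the definition of the spectral measures in (C). We cite them, and do not count their omission as a simplification.

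## References

- Advani, R., & Asudeh, A. (2026). Splitting planar necklaces with few straight cuts. arXiv:2610.27956.
- Akitaya, H. A., Gonczi, A., Souvaine, D. L., Tóth, C. D., & Weighill, T. (2023). Reconfiguration of polygonal subdivisions via recombination. arXiv:2307.00704.
- Artstein, Z. (1990). Yet another proof of the Lyapunov convexity theorem. *Proceedings of the American Mathematical Society*, 108, 89–91.
- Austin, A. K. (1982). Sharing a cake. *Mathematical Gazette*, 66, 212–215.
- Dvoretzky, A., Wald, A., & Wolfowitz, J. (1951). Relations among certain ranges of vector measures. *Pacific Journal of Mathematics*, 1, 59–74.
- Folland, G. B. (1999). *Real Analysis* (2nd ed.). Wiley.
- Gehlke, C. E., & Biehl, K. (1934). Certain effects of grouping upon the size of the correlation coefficient in census tract material. *Journal of the American Statistical Association*, 29(185A), 169–170.
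- Halmos, P. R. (1948). The range of a vector measure. *Bulletin of the American Mathematical Society*, 54, 416–421.
- Huang, X. (2026). A unified theory of scale. arXiv:2611.38433.
- Journel, A. G., & Huijbregts, C. J. (1978). *Mining Geostatistics*. Academic Press.
- Lindenstrauss, J. (1966). A short proof of Liapounoff's convexity theorem. *Journal of Mathematics and Mechanics*, 15, 971–972.
- Lyapunov, A. A. (1940). Sur les fonctions-vecteurs complètement additives. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 4, 465–478.
- Openshaw, S., & Taylor, P. J. (1979). A million or so correlation coefficients. In N. Wrigley (Ed.), *Statistical Applications in the Spatial Sciences* (pp. 127–144). Pion.
- Oxtoby, J. C., & Ulam, S. M. (1941). Measure-preserving homeomorphisms and metrical transitivity. *Annals of Mathematics*, 42, 874–920.
- Robinson, W. S. (1950). Ecological correlations and the behavior of individuals. *American Sociological Review*, 15, 351–357.
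- Ross, D. A. (2005). An elementary proof of Lyapunov's theorem. *American Mathematical Monthly*, 112, 651–653.
- Sierpiński, W. (1922). Sur les fonctions d'ensemble additives et continues. *Fundamenta Mathematicae*, 3, 240–246.
- Stein, M. L. (1999). *Interpolation of Spatial Data*. Springer.
- Stromquist, W., & Woodall, D. R. (1985). Sets on which several measures agree. *Journal of Mathematical Analysis and Applications*, 108, 241–248.
- Vanmarcke, E. (1983). *Random Fields: Analysis and Synthesis*. MIT Press.
- Wackernagel, H. (2003). *Multivariate Geostatistics* (3rd ed.). Springer.
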